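# EXACT THRESHOLDS FOR SIGN CONSISTENCY OF THE LOG-SUM APPROXIMATION TO THE SPIKE AND SLAB MAP ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract.* Yen (2011) showed that least squares with a ridge and a log-sum penalty is sign consistent without the Irrepresentable Condition when $p\propto n^\alpha$, $\alpha<1/2$. We prove sign consistency of the same estimator when the number of nonzero coefficients, or $\log p$, is as large as a constant multiple of $n$. The standing assumption on the signal is, up to constants, necessary for every method. Under it we find two thresholds with exact constants, one for the penalty level and one for a design index that replaces the Irrepresentable Condition. As either threshold is crossed, the probability of recovering the signs passes from one to zero.

**1. Introduction.** Suppose that we observe

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

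where $X$ is an $n\times p$ matrix independent of $\epsilon$, and $\beta$ has $s$ nonzero entries. For fixed $\sigma^2$, MAP estimation under a Gaussian spike and slab prior is least squares with a squared $l_2$ penalty and an $l_0$ penalty. Yen [14] replaced the $l_0$ norm by the log-sum function, which was used for sparse recovery by Candès et al. [1]. The resulting objective is

$$L(b)=\|y-Xb\|^2+\lambda\|b\|^2+\rho\sum_{j=1}^p\frac{\log(1+|b_j|/\tau)}{\log(1+1/\tau)},\tag{1.2}$$

with $\lambda\ge0$ and $\rho,\tau>0$. Our $\tau$ is called $\tau_3$ in [14].

Theorem 5.1 of [14] states that the minimizer of (1.2) is sign consistent, whether or not the Irrepresentable Condition of Zhao and Yu [16] holds. It takes $\tau\propto n^{-1}$ and $p\propto n^\alpha$ with $\alpha<1/2$. It also assumes bounded eigenvalues and $\|X^T\epsilon\|_1=O(p)$, although for Gaussian errors this norm has order $p\sqrt n$. Later selection theory for concave penalties allows $p>n$, but it relies on sparse eigenvalue or curvature bounds that require $n\gtrsim s\log(p/s)$.

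We remove that requirement and determine when the estimator succeeds. Under the assumptions of Section 4, and with $\lambda=0$ for simplicity, sign consistency over all designs with spectrum in $[1/\kappa,\kappa]$ is decided by the two inequalities

$$nt^2>2\sigma^2\log p,\qquad \Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)\,t\,\Big(\sum_{\beta_j\ne0}\beta_j^{-2}\Big)^{1/2}<2\log(1+t/\tau).$$

Here $t$ is the size of a coefficient whose log-sum penalty equals $nt^2$. One consequence is that Yen's choice $\tau\propto n^{-1}$ gives sign consistency with $p$ any power of $n$ and $s$ proportional to $n$.

Section 3 introduces the design index, and Section 4 states the results. Section 5 compares them with earlier work, and Section 6 records their limits. All proofs are in the appendices.

**2. Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Let $S=\{j:\beta_j\neq0\}$ and $1\le s=|S|<p$. Let $a_1\le\dots\le a_s$ be the magnitudes of the nonzero coefficients. The projection onto the span of the columns $X_T$ is $P_T$. The least squares estimator supported on $S$ is $\theta$, and its residual is $r=y-X\theta=(I-P_S)\epsilon$. Put

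$$\widehat\Sigma=X^TX/n,\qquad t_0=\sigma\sqrt{2\log p/n},\qquad d=n/\log p.$$

Limits are taken along sequences of problems with $p\to\infty$. The tuning parameters are nonrandom. The function $L$ is continuous and coercive, so it has a global minimizer.

The estimator is *sign consistent* if, with probability tending to one, every global minimizer $b$ has $\operatorname{sign}(b)=\operatorname{sign}(\beta)$. It *fails* if, with probability tending to one, no global minimizer does.

**3. The log-sum objective.** Write the penalty on one coordinate as $\varphi(x)=\gamma\log(1+x/\tau)$, where $\gamma=\rho/\log(1+1/\tau)$. Let $t$ be the unique positive solution of $\varphi(t)=nt^2$, and put

$$\Lambda=\log(1+t/\tau),\qquad\text{so that}\qquad \gamma=nt^2/\Lambda.$$

For fixed $\tau$, the map $\rho\mapsto t$ is an increasing bijection of $(0,\infty)$. The function $\varphi$ is increasing, concave and subadditive. It satisfies

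$$\varphi(x)\ge\varphi(u)\min(x/u,1),\qquad \varphi(x)\le ntx\ \ (x\ge t),\qquad \varphi(xu)\le\varphi(u)+\gamma\log x\ \ (x\ge1).\tag{3.1}$$

Unlike the $l_0$ norm, the penalty in (1.2) has a nonzero slope at the true coefficients. We measure it by $z\in\mathbb R^S$ and its length $D$:

$$z_j=\frac{\gamma/\beta_j+2\lambda\beta_j}{2nt}=\frac{t}{2\Lambda\beta_j}+\frac{\lambda\beta_j}{nt},\qquad D=\|z\|.\tag{3.2}$$

For a positive definite $p\times p$ matrix $\Sigma$, define

$$g=\Sigma_{S^cS}\Sigma_{SS}^{-1}z,\qquad \Psi=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c},$$

and define the design index

$$\mathcal I=\max_{\emptyset\ne F\subseteq S^c}\Big(\frac{g_F^T\Psi_{FF}^{-1}g_F}{|F|}\Big)^{1/2}.\tag{3.3}$$

Here $\Psi_{FF}^{-1}$ is the inverse of the submatrix $\Psi_{FF}$. With $\operatorname{sign}(\beta_S)$ in place of $z$, the vector $g$ would be the one in the Irrepresentable Condition.

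The first proposition gives the largest value of the index over well-conditioned designs. Fix $\kappa>1$ and put $c_\kappa=\sqrt\kappa-1/\sqrt\kappa$.

PROPOSITION 3.1. *If the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, then $g_F^T\Psi_{FF}^{-1}g_F\le c_\kappa^2D^2$ for every $F$. In particular, $\mathcal I\le c_\kappa D$. Equality holds for a matrix $\Sigma^*$ in this class that depends only on $S$ and $z/D$.*

The second shows that each selected variable costs nearly $nt^2$ or more.

PROPOSITION 3.2. *Suppose that $\|X_j\|^2+\lambda\le3\kappa n$ and that $\Lambda$ exceeds a constant depending only on $\kappa$. If $b$ is a global minimizer and $b_j\ne0$, then*

$$|b_j|\ge\frac{t}{27\kappa},\qquad \varphi(|b_j|)\ge\Big(1-\frac{\log(27\kappa)}{\Lambda}\Big)nt^2.$$

**4. Sign consistency.** In the following assumptions, $K$ is a large constant.

ASSUMPTION 1. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Either the rows of $X$ are independent $N(0,\Sigma)$ vectors, or $X$ is nonrandom and $\widehat\Sigma=\Sigma$.

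ASSUMPTION 2. $\max(s,\log p,\lambda)\le n/K$, $\ \lambda\|\beta\|^2\le n\sigma^2/K$, and $\Lambda\ge K$.

ASSUMPTION 3. $a_k\ge K\max(t,t_0)\,p^{Kk/n}$ for $k=1,\dots,s$.

When $s\log p=O(n)$ and $t\asymp t_0$, Assumption 3 is the usual requirement $a_1\gtrsim\sigma\sqrt{\log p/n}$. It can also hold when $s\log p$ is much larger than $n$.

THEOREM 4.1. *Fix $\kappa>1$ and $\eta\in(0,1)$. Let Assumptions 1 to 3 hold with a constant $K$ that is sufficiently large in terms of $\kappa$ and $\eta$.*

*(a) If $t\ge(1+\eta)t_0$, $\ \mathcal I\le1-\eta$ and $D\le1/\eta$, then the estimator is sign consistent.*

*(b) If $t\le(1-\eta)t_0$ and $s\le p/K$, then the estimator fails.*

*(c) If $t\ge(1-\eta)t_0$ and $\mathcal I\ge1+\eta(1+D)$, then the estimator fails.*

Since $\eta$ is arbitrary, the boundaries $t=t_0$ and $\mathcal I=1$ are exact for each design when $D$ is bounded. For consistency over the whole class of designs, no bound on $D$ has to be assumed.

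COROLLARY 4.1. *Fix $\kappa>1$ and $\eta\in(0,1)$, and let Assumptions 2 and 3 hold with $K$ sufficiently large.*

*(a) If $t\ge(1+\eta)t_0$ and $c_\kappa D\le1-\eta$, then the estimator is sign consistent for every design satisfying Assumption 1.*

*(b) If $s\le p/K$, and either $t\le(1-\eta)t_0$ or $c_\kappa D\ge1+\eta$, then it fails for the Gaussian design with covariance $\Sigma^*$.*

We next specialize to the value of $\tau$ used in [14].

COROLLARY 4.2. *Fix $\sigma,A,\rho_0>0$ and $\lambda\ge0$. Let Assumption 1 hold, with $p\le n^A$, $\tau\propto n^{-1}$ and $\rho=\rho_0\sigma^2\log p$. Let the nonzero $|\beta_j|$ lie in a fixed compact subset of $(0,\infty)$. There is a constant $c>0$ such that:*

*(a) if $\rho_0>4$ and $s\le cn$, then the estimator is sign consistent;*

*(b) if $\rho_0<4$ and $s\le c\min(n,p)$, then it fails.*

The last corollary finds the critical signal size after optimizing over $\rho$.

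COROLLARY 4.3. *Let $\lambda=0$, $s=o(p)$ and $s\log p=O(n)$. Put $\Lambda_0=\log(1+t_0/\tau)$, and suppose that $\Lambda_0\to\infty$ and $\sqrt s/\Lambda_0\to\infty$. Let every nonzero coefficient have magnitude $xa^*$, where $x>0$ is fixed and*

$$a^*=\frac{c_\kappa t_0\sqrt s}{2\Lambda_0}.$$

*If $x>1$, one choice of $\rho$ gives sign consistency for every design satisfying Assumption 1. If $x<1$, there is one such design for which every choice of $\rho$ fails.*

For $\tau\propto n^{-1}$, fixed $\sigma$ and $\log p=n^{o(1)}$, this gives

$$a^*\sim\frac{c_\kappa\sigma}{\log n}\sqrt{\frac{2s\log p}{n}}.$$

This is of larger order than $t_0$ once $s\gg\log^2n$. By Corollary 4.1, the loss disappears when $\log(t_0/\tau)\gtrsim\sqrt s$.

Finally, no method can dispense with a condition of the form of Assumption 3.

PROPOSITION 4.1. *Fix $\alpha\in(0,1)$, let $s\le p^{1-\alpha}$, and let $X$ have independent standard Gaussian entries. Suppose that some procedure recovers $S$ with probability at least $3/4$ for every $\beta$ with magnitudes $a_1,\dots,a_s$. Then, for large $p$,*

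$$a_k\ge\sqrt{\alpha/2}\;t_0\,p^{\alpha k/(4n)},\qquad k=1,\dots,s.$$

**5. Relation to other approaches.** Zhang and Zhang [15] studied global minimizers for general concave penalties. Pan et al. [8] and Pan and Zhang [9] obtained estimation bounds for the log-sum penalty under weakened sparse eigenvalue conditions. Two of our ingredients come from this line of work. Proposition 3.2 is a version of the zero gap in [9], and Step 1 of Appendix C is a null consistency argument in the sense of [15].

The bounds in these papers depend on sparse eigenvalues of order $s$, which degenerate when $s\log(p/s)/n\to\infty$; see Verzelen [12]. Corollary 4.2 includes that regime. Our proof balances the decay of these eigenvalues against the growth of $a_k$.

Loh and Wainwright [6] proved support recovery without incoherence, for $n\gtrsim s\log p$, when the derivative of the penalty vanishes at large arguments. The log-sum penalty lacks this property. Lv and Fan [7] gave sufficient conditions of weighted irrepresentable type for local minimizers. In fixed dimension, Ghosh et al. [4] identified a weighted irrepresentable threshold for the log penalty, with weights $\operatorname{sign}(\beta_j)/(\tau+|\beta_j|)$.

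Weighting by the slope, as in (3.2), is therefore not new. The conditions in [4, 7], however, come from the first-order conditions at zero. The index (3.3) describes a jump of a set of false variables to size of order $t$, and this is what decides global optimality when $\tau\ll t$.

For exhaustive search and best subset selection, order-optimal sample sizes were studied by Rahnama Rad [10] and, under dependence, by Gao and Aragam [3]. Proposition 4.1 is the argument of Wang et al. [13], applied to prescribed magnitudes. We do not claim it as new. To our knowledge, neither sign consistency of (1.2) at this sample size nor the threshold $\mathcal I=1$ was known before.

**6. Concluding remarks.** The constants in the thresholds for $t$, $\mathcal I$ and $a^*$ are exact. Assumption 3 is shown to be necessary only up to its constants, for $t\asymp t_0$ and $s\le p^{1-\alpha}$. Our results concern the minimizer of (1.2), as does Theorem 5.1 of [14]. We do not claim that the majorization-minimization iteration finds it.

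## APPENDIX A: PROOFS OF PROPOSITIONS 3.1 AND 3.2

*Proof of Proposition 3.1.* The bound is a Kantorovich-type inequality of the kind found by Shisha and Mond [11]. Let $T=S\cup F$. Block inversion gives

$$g_F^T\Psi_{FF}^{-1}g_F=z^T\big[(\Sigma_{TT}^{-1})_{SS}-\Sigma_{SS}^{-1}\big]z.$$

On $[1/\kappa,\kappa]$ we have $2\le x+1/x\le\kappa+1/\kappa$. The matrix in brackets is therefore at most

$$(\kappa+1/\kappa)I-\Sigma_{SS}-\Sigma_{SS}^{-1}\preceq c_\kappa^2I.$$

For equality, fix $j\notin S$. On the plane with orthonormal basis $(z/D,e_j)$, let $\Sigma^*$ act as

$$\begin{pmatrix}1&c_\kappa\\c_\kappa&1+c_\kappa^2\end{pmatrix}.$$

Let it be the identity on the orthogonal complement. The displayed matrix has eigenvalues $\kappa$ and $1/\kappa$. Moreover $\Sigma^*_{SS}=I$, $g_j=c_\kappa D$ and $\Psi_{jj}=1$. □

*Proof of Proposition 3.2.* Let $u=|b_j|$ and $A=\|X_j\|^2+\lambda$. Fix the other coordinates and the sign of $b_j$. Then $u$ minimizes $f(v)=Av^2-Bv+\varphi(v)$ over $v\ge0$, for some real $B$.

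From $f'(u)=0$ and $f(u)\le f(0)$ we obtain

$$\varphi(u)\le Au^2+u\varphi'(u)\le Au^2+\gamma.$$

From $f''(u)\ge0$ we obtain $\gamma\le2A(\tau+u)^2$, so $\tau+u\ge t/\sqrt{6\kappa\Lambda}$. Since $\tau=t/(e^\Lambda-1)$, this forces $u\ge\tau$ when $\Lambda$ is large. Hence $\gamma\le8Au^2$ and $\varphi(u)\le27\kappa nu^2$.

If $u\le t$, then $\varphi(u)\ge ntu$ by (3.1). Thus $u\ge t/(27\kappa)$ in all cases. The last inequality in (3.1) gives the second claim. □

## APPENDIX B: BOUNDS ON THE DESIGN AND THE NOISE

From now on, $c$ and $C$ are positive constants depending only on $\kappa$ and $\eta$. The symbol $\delta$ denotes a positive number that depends only on $(\kappa,\eta,K)$ and tends to zero as $K\to\infty$. All three may change from line to line. We first fix $K$ large and then let $p\to\infty$.

Let $Z$ be an $n\times m$ standard Gaussian matrix with $m\le n/2$ and $n\ge8$. We use two published bounds.

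* Its singular values lie within $\sqrt m+x$ of $\sqrt n$, except with probability at most $2e^{-x^2/2}$ [2, Theorem II.13].
* For $0<x\le1$, its least singular value exceeds $x\sqrt n/(2e)$, except with probability at most $x^{n/2}$ [5, Proposition 10.4].

LEMMA B.1. *Let Assumption 1 hold, with $\max(s,\log p)\le n/K$. The following statements hold together with probability tending to one.*

*(i) $\|\widehat\Sigma_{TT}-\Sigma_{TT}\|\le\delta$ for every $T=S\cup F$ with $|F|\le\sqrt K$.*

*(ii) Let $1\le q\le n/4$ be an integer and let $u>0$. Every $h$ with $\sum_{j\notin S}\min(|h_j|/u,1)\le q$ satisfies*

$$\|h_S\|\le Ce^{7q/d}\big(\|Xh\|/\sqrt n+\sqrt q\,u\big).$$

*(iii) $\|\theta-\beta\|_\infty\le Ct_0$.*

*(iv) $\|P_{S\cup F}r\|^2\le(1+\eta)nt_0^2|F|$ for every $F\subseteq S^c$.*

*In addition, for nonrandom sets $B\subseteq S^c$ of bounded size,*

$$\max_{j\in B}|X_j^Tr|=o_P(nt_0).\tag{B.1}$$

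*Proof of Lemma B.1.* For a nonrandom design, (i) and (ii) are immediate. Consider a Gaussian design. There are at most $p^{2q}$ sets of size at most $q$. There are also at most $p^{2q}$ vectors in $\{0,\pm1\}^p$ with at most $q$ nonzero entries.

For (i), apply the first bound to $X_T\Sigma_{TT}^{-1/2}$ with $x^2=6\sqrt K\log p$, and take a union bound. Both $|T|/n$ and $x^2/n$ are at most $C/\sqrt K$.

For (ii), apply the second bound with $x=e^{-6q/d}$, so that $x^{n/2}=p^{-3q}$. With probability at least $1-\sum_{q\ge1}p^{-q}$,

$$\|Xv\|\ge c\sqrt n\,e^{-6q/d}\|v\|\tag{B.2}$$

for all $q\le n/4$ and all $v$ with at most $q$ nonzero entries outside $S$.

Next apply the first bound with $m=1$ and $x^2=6q\log p$. With probability tending to one, for all such $q$,

$$\|Xv\|\le\sqrt{\kappa q}\,\big(\sqrt n+1+\sqrt{6q\log p}\big)\le C\sqrt{nq}\,e^{q/d}\tag{B.3}$$

for every $v\in\{0,\pm1\}^p$ with at most $q$ nonzero entries. By convexity, (B.3) holds whenever $\|v\|_\infty\le1$ and $\|v\|_1\le q$.

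Given $h$, let $F=\{j\notin S:|h_j|>u\}$. Apply (B.2) to $h_{S\cup F}$ and (B.3) to $h_{S^c\setminus F}/u$. The triangle inequality gives (ii).

For the remaining claims, condition on a design satisfying (i). Each $\theta_j-\beta_j$ is a centered Gaussian variable with variance at most $C\sigma^2/n$, which gives (iii). Each $X_j^Tr$ is a centered Gaussian variable with variance at most $Cn\sigma^2$, which gives (B.1).

Finally, $\|P_{S\cup F}r\|^2/\sigma^2$ is chi-squared with at most $f=|F|$ degrees of freedom. Use $\mathbb P(\chi_f^2\ge xf)\le(xe^{1-x})^{f/2}$ with $x=2(1+\eta)\log p$. The probability that (iv) is violated is at most $\sum_{f\ge1}(Cp^{-\eta}\sqrt{\log p})^f$, which tends to zero. □

Define $\widehat g$ and $\widehat\Psi$ as in Section 3, with $\widehat\Sigma$ in place of $\Sigma$, and put $\xi=X^Tr/(nt)$. The eigenvalues of $\Psi$ lie in $[1/\kappa,\kappa]$, because $\Psi^{-1}$ is a principal submatrix of $\Sigma^{-1}$. Under Assumption 2, statement (i) makes Proposition 3.2 applicable to every coordinate.

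## APPENDIX C: PROOF OF THEOREM 4.1(a)

We work on the event of Lemma B.1. By (iii) and Assumption 3, $|\theta_j-\beta_j|\le\delta|\beta_j|$ for $j\in S$. Let $b$ be any global minimizer, and define

$$h=b-\theta,\qquad H=\|h_S\|,\qquad F=\{j\notin S:b_j\ne0\},\qquad G=\|Xh\|^2+\sum_{j\in F}\varphi(|h_j|).$$

*Step 1: removing the noise.* Proposition 3.2 gives

$$\sum_{j\in F}\varphi(|h_j|)\ge(1-\delta)nt^2|F|.\tag{C.1}$$

By (iv) and $t\ge(1+\eta)t_0$,

$$2r^TXh\le2\Big(\frac{nt^2|F|}{1+\eta}\Big)^{1/2}\|Xh\|\le\frac{G}{\sqrt{(1-\delta)(1+\eta)}}\le(1-c)G.$$

The inequality $L(b)\le L(\theta)$ therefore implies

$$cG\le\sum_{j\in S}\big[\varphi(|\theta_j|)-\varphi(|b_j|)\big]+\lambda\big(\|\theta\|^2-\|b\|^2\big).\tag{C.2}$$

We also record a consequence of (ii). Let $u\ge t$, let $1\le q\le n/4$ be an integer, and suppose that $G\le q\varphi(u)$. By (3.1), $\sum_{j\notin S}\min(|h_j|/u,1)\le q$ and $\|Xh\|^2\le qnu^2$. Thus

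$$G\le q\varphi(u)\quad\Longrightarrow\quad H\le Ce^{7q/d}\sqrt q\,u.\tag{C.3}$$

*Step 2: $G\le d\,nt^2$.* Suppose the contrary. Put $q^*=\lfloor n/4\rfloor$. For large $p$ we have $K\le d\le q^*$. Choose $(q,u)$ as follows.

* If some integer $q\in[d,q^*]$ satisfies $q\varphi(te^{q/d})\ge G$, take the smallest one and set $u=te^{q/d}$.
* Otherwise take $q=q^*$ and define $u$ by $q\varphi(u)=G$.

In both cases,

$$u\ge te^{q/d},\qquad G\le q\varphi(u)\le CG.\tag{C.4}$$

The last inequality needs checking only in the first case. If $q=\lceil d\rceil$, it follows from $G>d\,nt^2$. If $q>\lceil d\rceil$, it follows from minimality, since consecutive values of $q\varphi(te^{q/d})$ have ratio at most $2e$.

Let $k=\lceil q/\sqrt K\rceil$, so that $k\le2q/\sqrt K$. Order $S$ by increasing $|\beta_j|$. By subadditivity and Jensen's inequality, the first $\min(k,s)$ indices contribute at most $k\varphi(H/\sqrt k)$ to the sum in (C.2). By (C.3) and (3.1),

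$$\varphi(H/\sqrt k)\le\varphi(u)+\gamma\log(CK^{1/4})+7\gamma q/d\le9\varphi(u).$$

Here we used $\varphi(u)\ge\gamma\Lambda\ge\gamma K$ and $\varphi(u)\ge\gamma\log(u/t)\ge\gamma q/d$. These indices thus contribute at most $18q\varphi(u)/\sqrt K\le\delta G$.

If $q=q^*$, then $k\ge n/K\ge s$ and no indices remain. Otherwise $u=te^{q/d}$. By (3.1), $\varphi(x)\le nt^2(1+\log(x/t))\le2nt^2\sqrt{x/t}$ for $x\ge t$. Hence each $j\in S$ satisfies

$$\varphi(|\theta_j|)-\varphi(|b_j|)\le\frac{\varphi(|\theta_j|)}{|\theta_j|}|h_j|\le3nt|h_j|\sqrt{t/|\beta_j|}.$$

Assumption 3 gives

$$\sum_{i>k}\frac t{a_i}\le\frac1K\sum_{i>k}e^{-Ki/d}\le\frac d{K^2}e^{-Kk/d}.$$

By the Cauchy–Schwarz inequality and (C.3), the remaining indices contribute at most

$$\frac{3ntH\sqrt d}{K}e^{-Kk/(2d)}\le\frac{Cnt^2\sqrt{qd}}K\,e^{(8-\sqrt K/2)q/d}\le\delta qnt^2\le\delta G.$$

The ridge term in (C.2) is at most $\lambda\|\theta\|^2\le4n\sigma^2/K\le2d\,nt^2/K\le\delta G$. Altogether $cG\le\delta G$, which is impossible for large $K$.

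*Step 3: $H\le Ct$ and $|F|\le C$.* Let $q=\max(1,\lceil G/(nt^2)\rceil)$. Step 2 gives $q\le\lceil d\rceil$, so (C.3) with $u=t$ gives $H\le C\sqrt q\,t$.

Let $j\in S$. If $|h_j|\le|\theta_j|/2$, the $j$th summand in (C.2) is at most $4\gamma|h_j|/|\beta_j|$. Otherwise $|h_j|\ge Kt/4$, and the summand is at most

$$\varphi(|h_j|)\le nt|h_j|\le4nh_j^2/K.$$

The ridge term is at most $4\lambda\sum_{j\in S}|\beta_j||h_j|$. Using (3.2) and $D\le1/\eta$, we find

$$c(q-1)nt^2\le cG\le8ntDH+4nH^2/K\le(C\sqrt q+\delta q)nt^2.$$

Thus $q\le C$ and $H\le Ct$. By (C.1), $|F|\le C$. This constant does not depend on $K$, so we may assume that $|F|\le\sqrt K$.

We now have $|b_j-\beta_j|\le Ct<|\beta_j|$ for $j\in S$. The signs on $S$ are therefore correct, and it remains to show that $F$ is empty.

*Step 4: a quadratic comparison.* For $j\in S$ and $|x-\theta_j|\le Ct$, the derivative of $\varphi(|x|)+\lambda x^2$ differs from $2ntz_j$ by at most $\delta nt|z_j|$. Indeed, $\tau+|x-\beta_j|\le\delta|\beta_j|$, and the two terms in (3.2) have the same sign. Define

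$$Q(v)=\|Xv\|^2-2r^TXv+2nt\,z^Tv_S.$$

Among vectors supported on $S$, the function $Q$ is minimized at $h^*=-t\widehat\Sigma_{SS}^{-1}z$, and $\|h^*\|\le Ct$. The derivative estimate and (C.1) give

$$L(b)-L(\theta)\ge Q(h)+(1-\delta)nt^2|F|-\delta nt^2,$$

$$L(\theta+h^*)-L(\theta)\le Q(h^*)+\delta nt^2.$$

For $v$ supported on $S\cup F$, substitute $v_S=w-\widehat\Sigma_{SS}^{-1}\widehat\Sigma_{SF}v_F$. Since $X_S^Tr=0$,

$$Q(v)=Q(w)+n\,v_F^T\widehat\Psi_{FF}v_F-2nt(\xi_F+\widehat g_F)^Tv_F.$$

Hence $Q(h)\ge Q(h^*)-nt^2\Gamma$, where

$$\Gamma=(\xi_F+\widehat g_F)^T\widehat\Psi_{FF}^{-1}(\xi_F+\widehat g_F).$$

As $L(b)\le L(\theta+h^*)$, we conclude that

$$(1-\delta)|F|\le\Gamma+\delta.\tag{C.5}$$

*Step 5: separating the slope from the noise.* Define nonrandom subsets of $S^c$ by

$$B_0=\{j:|g_j|>1/K\},\qquad B_{i+1}=B_i\cup\{j:|\Psi_{jl}|>1/K\text{ for some }l\in B_i\}.$$

We have $\|g\|\le C$, and each row of $\Psi$ has norm at most $\kappa$. The set $B=B_{\lfloor\sqrt K\rfloor}$ therefore has bounded size as $p\to\infty$. By (B.1), we may assume that $|\xi_j|\le1/K$ for all $j\in B$. By (i) and (iv), $|\xi_j|\le C$ for every $j$.

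Among the disjoint sets $B_{i+1}\setminus B_i$, $0\le i\le|F|$, at least one misses $F$. For this $i$, put $F_1=F\cap B_i$ and $F_2=F\setminus B_i$. Every entry of $\xi_{F_1}$, $g_{F_2}$ and $\Psi_{F_1F_2}$ has magnitude at most $1/K$.

By (i), $\|\widehat g_F-g_F\|\le\delta$ and $\|\widehat\Psi_{FF}-\Psi_{FF}\|\le\delta$. Since $|F|\le C$, the vector $\xi_F+\widehat g_F$ is within $\delta$ of $(g_{F_1},\xi_{F_2})$. Likewise, $\widehat\Psi_{FF}$ is within $\delta$ of the block diagonal matrix with blocks $\Psi_{F_1F_1}$ and $\widehat\Psi_{F_2F_2}$. These vectors are bounded, and these matrices have bounded inverses. Therefore

$$\Gamma\le g_{F_1}^T\Psi_{F_1F_1}^{-1}g_{F_1}+\xi_{F_2}^T\widehat\Psi_{F_2F_2}^{-1}\xi_{F_2}+\delta.$$

The first term is at most $\mathcal I^2|F_1|\le|F_1|/(1+\eta)$. The second equals $\|P_{S\cup F_2}r\|^2/(nt^2)$, which is at most $|F_2|/(1+\eta)$ by (iv). Thus (C.5) becomes

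$$(1-\delta)|F|\le\frac{|F|}{1+\eta}+\delta.$$

For large $K$ this forces $F=\emptyset$. □

## APPENDIX D: PROOFS OF THEOREM 4.1(b) AND (c)

*Proof of Theorem 4.1(b).* Let $\tilde b$ minimize $L$ over vectors supported in $S$. Choose it as a measurable function of $(X_S,P_Sy)$, and put $\tilde r=y-X\tilde b$. If some global minimizer has the correct signs, then $\tilde b$ is also a global minimizer.

For $j\notin S$,

$$L(\tilde b+xe_j)-L(\tilde b)=(\|X_j\|^2+\lambda)x^2-2xX_j^T\tilde r+\varphi(|x|).$$

Take $x=\pm t/\sqrt{\Sigma_{jj}}$. By Lemma B.1(i) and (3.1), global optimality of $\tilde b$ requires

$$|X_j^T\tilde r|\le(1+\delta)nt\sqrt{\Sigma_{jj}}\qquad\text{for all }j\notin S.\tag{D.1}$$

For a Gaussian design, condition on $(X_S,\epsilon)$. Then $X_{S^c}^T\tilde r$ is Gaussian with covariance $\|\tilde r\|^2\Psi$. With probability tending to one, $\|\tilde r\|^2\ge\|r\|^2\ge(1-\delta)n\sigma^2$.

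For a nonrandom design, condition on $P_Sy$. Since $r$ is independent of $P_Sy$, the vector $X_{S^c}^T\tilde r$ is then Gaussian with covariance $n\sigma^2\Psi$.

The matrix $\Sigma_{S^cS^c}-\Psi$ is positive semidefinite, with rank at most $s$ and norm at most $\kappa$. Its trace is thus at most $\kappa p/K$. Hence at least $p/2$ indices $j\notin S$ satisfy $\Psi_{jj}\ge(1-\delta)\Sigma_{jj}$.

Each row of the correlation matrix of $\Psi$ has at most $\kappa^4K^2$ entries larger than $1/K$ in magnitude. Greedy selection among the indices just found gives a set $J$ with $|J|\ge p/(2\kappa^4K^2)$ and pairwise correlations at most $1/K$.

By Anderson's inequality, a nonzero mean cannot increase the Gaussian probability of a symmetric box. By Slepian's inequality, the maximum over $J$ of the centered and standardized variables stochastically dominates

$$K^{-1/2}Z_0+(1-1/K)^{1/2}\max_{1\le i\le|J|}Z_i,$$

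where the $Z_i$ are independent standard Gaussian variables. With probability tending to one, it follows that

$$\max_{j\in J}\frac{|X_j^T\tilde r|}{\sqrt{\Sigma_{jj}}}\ge(1-\delta)\sigma\sqrt{2n\log p}=(1-\delta)nt_0.$$

This contradicts (D.1), since $t\le(1-\eta)t_0$. □

This proof does not use Assumption 3. Its conclusion also holds for every smaller value of $\rho$, because the same step $x$ then has a smaller penalty.

*Proof of Theorem 4.1(c).* In place of Assumption 3 we use only the weaker condition

$$a_1\ge\max(Kt_0,\ t/\sqrt K).\tag{D.2}$$

Work on the event of Lemma B.1, and suppose that a global minimizer $b$ has the correct signs. Define $\tilde z\in\mathbb R^S$ by

$$2nt\,\tilde z_j=\frac{\gamma\operatorname{sign}(\beta_j)}{\tau+|b_j|}+2\lambda b_j.$$

Stationarity on $S$ gives

$$b_S-\theta_S=-t\widehat\Sigma_{SS}^{-1}\tilde z,\qquad \|b-\theta\|\le Ct\|\tilde z\|.\tag{D.3}$$

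By Proposition 3.2, $|b_j|\ge ct$ on $S$. By (D.2), $\tau+|\theta_j-\beta_j|\le\delta|\beta_j|$ and $t/(\Lambda a_1)\le\delta$. Consequently,

$$\Big|\frac\gamma{\tau+|b_j|}-\frac\gamma{|\beta_j|}\Big|\le\frac\gamma{\tau+|b_j|}\cdot\frac{\tau+|\theta_j-\beta_j|+|b_j-\theta_j|}{|\beta_j|}\le\delta nt|\tilde z_j|+\delta n|b_j-\theta_j|.$$

Similarly, $2\lambda|b_j-\beta_j|\le\delta nt|z_j|+\delta n|b_j-\theta_j|$. Together with (D.3), these bounds give $\|\tilde z-z\|\le\delta(\|\tilde z\|+\|z\|)$, and hence

$$\|\tilde z-z\|\le\delta D.\tag{D.4}$$

Let $F$ be a nonrandom set attaining the maximum in (3.3). Proposition 3.1 gives $|F|\le c_\kappa^2D^2/\mathcal I^2\le C$. Put $v=\Psi_{FF}^{-1}g_F/\mathcal I$. Then

$$v^T\Psi_{FF}v=|F|,\qquad g_F^Tv=\mathcal I|F|,\qquad \|v\|\le C.$$

Define $h$ by $h_F=tv$ and $h_S=-t\widehat\Sigma_{SS}^{-1}\widehat\Sigma_{SF}v$, with zeros elsewhere. Then $\|h\|\le Ct$ and $Xh=t(I-P_S)X_Fv$. We bound the change in each part of $L$ when $b$ is replaced by $b+h$.

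The squared error changes by $nt^2(v^T\widehat\Psi_{FF}v-2\xi_F^Tv)$. By (i), (B.1) and $t\ge(1-\eta)t_0$, this is at most $nt^2(|F|+\delta)$ with probability tending to one.

By (3.1), the new log-sum penalty on $F$ is at most $nt^2(|F|+\delta)$.

On $S$, use concavity of $\varphi$ and the inequality

$$|b_j+h_j|-|b_j|\le\operatorname{sign}(b_j)h_j+2h_j^2/|b_j|.$$

The log-sum penalty on $S$ and the ridge penalty together change by at most

$$2nt\,\tilde z^Th_S+2\gamma\sum_{j\in S}\frac{h_j^2}{b_j^2}+\lambda\|h\|^2\le2nt\,\tilde z^Th_S+\delta nt^2.$$

By (i) and (D.4), $\tilde z^Th_S\le-t\,\mathcal I|F|+\delta tD$. Adding the three contributions, we get

$$L(b+h)-L(b)\le nt^2\big[2|F|(1-\mathcal I)+\delta(1+D)\big]\le nt^2(\delta-2\eta)(1+D)<0.$$

This contradicts the optimality of $b$. □

## APPENDIX E: PROOFS OF THE COROLLARIES AND PROPOSITION 4.1

*Proof of Corollary 4.1.* For (a), Proposition 3.1 gives $\mathcal I\le1-\eta$, and $D\le1/c_\kappa$. Apply Theorem 4.1(a) with $\min(\eta,c_\kappa)$ in place of $\eta$.

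For (b), the matrix $\Sigma^*$ has $\mathcal I=c_\kappa D$. If $c_\kappa D\ge1+\eta$, then $\mathcal I\ge1+\eta'(1+D)$ for some $\eta'\in(0,\eta]$ depending only on $\kappa$ and $\eta$. Apply Theorem 4.1(b) to the terms of the sequence with $t\le(1-\eta')t_0$, and Theorem 4.1(c) to the others. □

*Proof of Corollary 4.2.* For fixed $x>0$ we have $\log(1+xt_0/\tau)\sim\frac12\log n$. Thus $\varphi(xt_0)/(nx^2t_0^2)\to\rho_0/(4x^2)$. It follows that $t/t_0\to\sqrt{\rho_0}/2$ and $\Lambda\sim\frac12\log n$. Since $s\le n$,

$$D=O\Big(\frac{\sqrt{\log p}}{\log n}+\frac1{\sqrt{\log p}}\Big)\to0,$$

and so $\mathcal I\to0$. Choose $\eta$ according to $\rho_0$, and then choose $K$ as in Theorem 4.1. For small $c$, Assumption 2 holds. If also $AKc<1/2$, then $\max(t,t_0)p^{Ks/n}\to0$, so Assumption 3 holds. Apply Theorem 4.1(a) and (b). □

*Proof of Corollary 4.3.* Put $a=xa^*$. The hypotheses give $a/t_0\to\infty$, $s=o(n)$ and $\log p=o(n)$. Also,

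$$c_\kappa D=\frac1x\cdot\frac{t/\Lambda}{t_0/\Lambda_0},$$

and $t/\Lambda=t/\log(1+t/\tau)$ increases with $t$.

If $x>1$, take $t=(1+\eta)t_0$, where $\eta$ is small enough that $(1+\eta)/x\le1-\eta$. Assumption 3 holds because $p^{Ks/n}$ is bounded. Corollary 4.1(a) applies.

If $x<1$, use the Gaussian design with covariance $\Sigma^*$. It does not depend on $\rho$, since $z/D=\operatorname{sign}(\beta_S)/\sqrt s$. For $t\ge(1-\eta)t_0$ we have $\mathcal I=c_\kappa D\ge(1-\eta)/x$. We may therefore fix $\eta$ so small that $\mathcal I\ge1+\eta(1+D)$ for all such $t$. Fix $K$ large, and split the sequence into three parts.

* If $t\le(1-\eta)t_0$, apply Theorem 4.1(b) at $t=(1-\eta)t_0$, together with the remark after its proof.
* If $(1-\eta)t_0<t\le\sqrt K\,a$, then (D.2) holds and the proof of Theorem 4.1(c) applies.
* If $t>\sqrt K\,a$, suppose that a global minimizer $b$ has the correct signs. Proposition 3.2 gives $\|b\|\ge ct\sqrt s$ and $\|\tilde z\|\le C\sqrt s/\Lambda$. But (D.3) gives $\|b\|\le2a\sqrt s+Ct\sqrt s/\Lambda\le\delta t\sqrt s$, a contradiction. □

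*Proof of Proposition 4.1.* Fix $k$, and fix the positions of the $s-k$ largest coefficients. Place $a_1,\dots,a_k$, in this order, on a uniformly random $k$-subset $U$ of the other positions.

After the known part is subtracted, each response has variance at most $\sigma^2+ka_k^2$. The mutual information between $U$ and $(X,y)$ is therefore at most $\frac n2\log(1+ka_k^2/\sigma^2)$. For large $p$, Fano's inequality gives

$$\frac n2\log\Big(1+\frac{ka_k^2}{\sigma^2}\Big)\ge\frac34\log\binom{p-s+k}k-\log2\ge\frac{\alpha k}2\log p.$$

With $w=\alpha k\log p/n$, we obtain $ka_k^2/\sigma^2\ge e^w-1\ge we^{w/2}$. This is the stated bound. □
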